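\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\so}{\tilde O}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Solving Random Sparse Integer Linear Systems Exactly\\
in $\so(n^{3-2/\omega})$ Bit Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Las Vegas algorithm for the exact rational solution of a non-singular $n\times n$ integer system with $\so(n)$ non-zero, word-sized entries. Suppose that, for each $m\le\sqrt n$, only $\so(n/m)$ singular values are below $1/m$ times a given bound on the norm of the matrix. The cost is then $\so(n^{3-2/\omega})$ bit operations, whatever the condition number. This is $\so(n^{7/3})$ with classical matrix multiplication and $O(n^{2.112})$ with fast multiplication, against the previous exponents $2.5$ and $2.25$. We prove that the hypothesis holds with high probability for random sparse matrices of polylogarithmic mean degree at least $C\log n$ with symmetrically distributed values, and for symmetric sparse matrices after a suitable random perturbation of the diagonal. If the condition number is also polynomially bounded, as it is in the first model, the exact solution can be written out in time $\so(n^{2.5})$ using only $\so(n)$ bits of working space. Finally, we show that black-box methods modulo $p$ cannot improve the cost $n^{1.5}$ of a $p$-adic lifting step. We do not improve the worst-case bound over all sparse matrices.
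\end{abstract}

\section{Introduction}

We study the computation of $A^{-1}b\in\QQ^n$ for a non-singular $A\in\ZZ^{n\times n}$ and $b\in\ZZ^n$. Throughout, the entries of $A$ and $b$ are \emph{short}, meaning that they have $O(\log n)$ bits. We write $\norm{\cdot}$ for the largest absolute value of an entry and $\norm{\cdot}_2$ for the Euclidean or spectral norm. The notation $\so$ hides powers of $\log n$. We call $A$ \emph{sparse} if it has $\so(n)$ non-zero entries. Even then, the solution can occupy on the order of $n^2$ bits.

Dixon's $p$-adic lifting \cite{Dix82} solves the problem with $\so(n^3)$ bit operations. For sparse matrices, Kaltofen and Saunders \cite{KS91} reach the same time with $\so(n)$ memory in addition to the solution. Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV06} use block projections to represent $A^{-1}\bmod p$ so that a lifting step costs $\so(n^{1.5})$. Their solver takes time $\so(n^{2.5})$ and needs no fast matrix multiplication. The conjecture on which it rested was proved in \cite{EGGSV07}.

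Storjohann's high-order lifting \cite{Sto05} takes time $\so(n^\omega)$ and makes no use of sparsity. Here $\omega\in(2,3]$ is any feasible exponent for matrix multiplication, and every $\omega>9/4$ is now known to be feasible \cite{OAI26,ABZ26}. For \emph{approximate} solutions of polynomially conditioned sparse systems, Peng and Vempala \cite{PV21} went below $n^\omega$, and Kelner \cite{Kel26} recently reached $\so(n^2)$ at inverse polynomial accuracy. An exact solution needs about $n$ digits of accuracy, and there Kelner's bound is cubic. The linear-space solver of \cite{LNY25} also takes cubic time.

The experiments in \cite{EGGSV06} were run on random sparse matrices. Even for such inputs we know of no better bounds than those above. In this paper we improve all three bounds for a class that contains standard random models:

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & known, all sparse $A$ & here, sparse $A$ with \eqref{eq:lin}\\
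\hline
classical multiplication & $\so(n^{5/2})$ \cite{EGGSV06,EGGSV07} & $\so(n^{7/3})$\\
fast multiplication & $\so(n^{\omega})$ \cite{Sto05} & $\so(n^{3-2/\omega})$\\
$\so(n)$ working space & $\so(n^{3})$ \cite{KS91} & $\so(n^{5/2})$ if $\norm{A^{-1}}\le n^{O(1)}$\\
\hline
\end{tabular}
\end{center}

To state the hypothesis, let $\sigma_1,\dots,\sigma_n$ be the singular values of $A$. We assume that a short integer $\alpha\ge\norm{A}_2$ is given, for instance the largest absolute row or column sum. Define the \emph{soft nullity}
\[
\nu(\eta)=\sum_{i=1}^n\frac{\eta^2}{\sigma_i^2+\eta^2},
\]
a smoothed count of the singular values below $\eta$. Our main result, Theorem~\ref{thm:main}, applies to every non-singular $A$ and every integer $1\le m\le n$. For sparse $A$ it gives the expected cost
\[
\so\bigl(n^2m+n\,\nu(\alpha/m)^{\omega-1}\bigr),
\]
with no dependence on the condition number. The table refers to the case
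\begin{equation}\label{eq:lin}
\nu(\alpha/m)=\so(n/m)\qquad\text{for all }1\le m\le\sqrt n .
\end{equation}
By summing over dyadic ranges, one sees that \eqref{eq:lin} is equivalent to the same bound on the number of singular values below $\alpha/m$. In Section~\ref{sec:random} we prove \eqref{eq:lin}, with high probability, in two models. The first has independent, symmetrically distributed entries and polylogarithmic mean degree at least $C\log n$. The second is an arbitrary symmetric sparse matrix plus a random diagonal that is not too small.

The main idea is to use block projections over $\RR$ rather than modulo $p$. With $m$ matrix-vector products per step, the inverse in \cite{EGGSV06} involves about $m$ dense blocks of order $n/m$. Under \eqref{eq:lin} we show that \emph{one} such block is enough. For polynomially conditioned $A$, a step then costs $\so(nm+(n/m)^2)$, which is $\so(n^{4/3})$ at $m=n^{1/3}$. Modulo $p$ no such saving is possible for black-box methods, even on random matrices (Theorem~\ref{thm:lower}).

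Our dense block is a rational matrix with very long entries. The second idea is to recover, from approximate products with it, an exact description by integer matrices with much shorter entries. This removes the dependence on the condition number and lets fast matrix multiplication take effect.

Several ingredients are known. Lifting over $\RR$ goes back to Ursic and Patarra \cite{UP83} and Wan \cite{Wan06}; it is fast when $A$ is well conditioned. Treating a few small eigenvalues by a dense coarse problem is the principle of deflation \cite{Nic87}. Our sampling argument adapts leverage score sampling \cite{SS11,CMM17}, and our weights are the complements of the ridge leverage scores. Section~\ref{sec:fast} builds on the use of random projections to find invariant factors \cite{EGV00}, on Storjohann's outer product formula \cite{Sto15}, and on the trade between dimension and precision in \cite{BLS20}.

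\section{Block projections over the reals}
\label{sec:proj}

A \emph{product} is an evaluation of $Aw$ or $A^Tw$ for a vector $w$ of short integers or short fixed-point numbers. Our algorithms access $A$ only through products. For sparse $A$, a product costs $\so(n)$ bit operations. ``With high probability'' means with probability $1-O(1/n)$. Until the end of Section~\ref{sec:fast} we fix
\begin{itemize}
\item an integer $m$ with $1\le m\le n$, and $\eta:=\alpha/m$;
\item $s:=1+\nu(\eta)$, which plays the role of the blocking factor;
\item $N:=\lceil 2n\log_2(2\alpha)\rceil$.
\end{itemize}
Thus $n\le N=\so(n)$, and every principal minor of $A^TA$ is at most $2^N$.

We call a non-empty set $J\subseteq\{1,\dots,n\}$ an \emph{$m$-projection} for $A$ if
\[
\norm{Ax}_2\ge\eta\norm{x}_2\qquad\text{for all $x\in\RR^n$ with }x_J=0 .
\]
The corresponding block consists simply of the columns of the identity indexed by $J$. We will use the following form of a classical two-term iteration \cite{Pol64}.

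\begin{lem}\label{lem:iter}
Let $B$ be either $A^TA+\eta^2I$, or the principal submatrix of $A^TA$ on the complement of an $m$-projection. Fix a constant $c$. For a short vector $r$, we can compute $B^{-1}r$ to within $n^{-c}$ with $\so(m)$ products, $\so(nm)$ other bit operations and $\so(n)$ space.
\end{lem}

\begin{proof}
The spectrum of $B$ lies in $[\eta^2,2\alpha^2]$. Put $\theta=1-1/(2m)$ and $x_{-1}=x_0=0$, and iterate
\[
x_{t+1}=x_t+\theta^2(x_t-x_{t-1})+(r-Bx_t)/(2\alpha^2).
\]
Along an eigenvector of $B/(2\alpha^2)$ with eigenvalue $\mu$, the error obeys a recurrence with characteristic polynomial $z^2-(1+\theta^2-\mu)z+\theta^2$. Since $(1-\theta)^2\le\mu\le(1+\theta)^2$, both roots have modulus $\theta$. A disturbance is therefore multiplied by at most $(t+1)\theta^t$ after $t$ steps, and these factors sum to $4m^2$. If each step is rounded with Euclidean error at most $\varepsilon$, then
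\[
\norm{x_t-B^{-1}r}_2\le(2t+1)\theta^t\norm{B^{-1}r}_2+4m^2\varepsilon .
\]
So $O(m\log n)$ steps on short fixed-point numbers suffice.
\end{proof}

\begin{thm}\label{thm:proj}
With $\so(nm)$ products, $\so(n^2m)$ other bit operations and $\so(n)$ space, we can compute a set $J$ which, with high probability, is an $m$-projection of size $O(s\log n)$.
\end{thm}

\begin{proof}
Let $R=\eta^2(A^TA+\eta^2I)^{-1}$ and $\tau_j=R_{jj}$. Then $0\prec R\preceq I$, $\sum_j\tau_j=\nu(\eta)$ and $\tau_j\ge1/(m^2+1)$. With $n$ applications of Lemma~\ref{lem:iter} we compute short dyadic numbers $p_j\le1$ such that
\[
\min(1,20\tau_j\ln n)\le p_j\le40\tau_j\ln n .
\]
Put each $j$ in $J$ independently with probability $p_j$. The bound on $|J|$ follows from Chernoff's inequality.

Let $W$ be the diagonal matrix with $W_{jj}=1/p_j$ for $j\in J$ and $W_{jj}=0$ otherwise. Let $v_j$ be column $j$ of $R^{1/2}$, so that $\norm{v_j}_2^2=\tau_j$. Then
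\[
R^{1/2}(W-I)R^{1/2}=\sum_jX_j,\qquad X_j=(W_{jj}-1)v_jv_j^T .
\]
The $X_j$ are independent with mean zero, and $X_j=0$ if $p_j=1$. With $\rho=1/(20\ln n)$ we have $\norm{X_j}_2\le\rho$ and $\sum_j\EE X_j^2\preceq\rho R\preceq\rho I$. The matrix Bernstein inequality \cite{Tro12} gives
\[
\Pr\Bigl[\bigl\|\textstyle\sum_jX_j\bigr\|_2>\tfrac12\Bigr]\le2n\exp\Bigl(-\frac{1/8}{\rho+\rho/6}\Bigr)=O(1/n).
\]
Outside this event, $I-W\preceq\frac12R^{-1}$. If $x_J=0$ then $x^TWx=0$, and hence
\[
\norm{x}_2^2\le\tfrac12\norm{x}_2^2+\tfrac12\eta^{-2}\norm{Ax}_2^2 .
\]
This is the required inequality. If $J$ is empty, we add an arbitrary index.
\end{proof}

The computation of the $\tau_j$ is deterministic and determines $s$ to within a factor of two. We can therefore abandon and restart any run of the algorithms below that exceeds the bounds on time, space or length of numbers proved for a successful run. We do so without further mention.

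\section{A sparse solver in small space}
\label{sec:small}

Let $J$ be an $m$-projection of size $k=\so(s)$, and let $I$ be its complement. Order the indices so that $J$ comes last, and write
\[
A^TA=\begin{pmatrix}B&C\\C^T&E\end{pmatrix},\qquad S=E-C^TB^{-1}C\in\QQ^{k\times k}.
\]
Each of $B$, $C$, $C^T$ and $E$ is applied to a short vector with two products. With $a=A^Tb$, the solution of $Ax=b$ is
\begin{equation}\label{eq:block}
x_J=S^{-1}(a_J-C^TB^{-1}a_I),\qquad x_I=B^{-1}(a_I-Cx_J).
\end{equation}

A \emph{rounding solver} for a non-singular integer matrix $T$ takes a short integer vector $r$ and returns an integer vector $z$ with $\norm{T^{-1}r-z}<1$. Lemma~\ref{lem:iter} gives a rounding solver for $B$.

\begin{lem}\label{lem:inverse}
Suppose $\norm{A^{-1}}\le n^{O(1)}$. Given $J$, a pre-computation with $\so(nm)$ products and $\so(n^2m+ns^2)$ other bit operations yields a deterministic rounding solver for $A$. Each call uses $\so(m)$ products and $\so(nm+s^2)$ other bit operations. The space is $\so(n+s^2)$ throughout.
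\end{lem}

\begin{proof}
We have $0\prec S\preceq E$, and $S^{-1}$ is a principal submatrix of $(A^TA)^{-1}$. So $S$ and all matrices in \eqref{eq:block} have polynomially bounded norm, and it suffices to carry out each operation in \eqref{eq:block} to a fixed inverse polynomial accuracy. We approximate $S$ by $k$ applications of Lemma~\ref{lem:iter}. We then approximate $S^{-1}$ by $O(\log n)$ steps of Newton's iteration on short numbers \cite{PR85}, in time $\so(k^3)$ and space $\so(k^2)$. A call consists of two applications of Lemma~\ref{lem:iter}, a constant number of further products, and one multiplication by the stored $k\times k$ matrix.
\end{proof}

\subsubsection*{Lifting scheme}

We use numerical lifting \cite{UP83,Wan06} in the following form. Let $T$ be $A$ or $B$, with $\norm{T^{-1}}\le n^{O(1)}$.

\begin{list}{}{\itemsep=0pt\parsep=0pt}
\item[] Input: a rounding solver for $T$, and short integer vectors $f_1,\dots,f_t$.
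\item[(1)] Let $r_0:=0$.
\item[(2)] For $j$ from $1$ to $t$ do
\item[(3)] \hspace*{20pt} $z_j:=$ the output of the solver on $2r_{j-1}+f_j$;
\item[(4)] \hspace*{20pt} $r_j:=2r_{j-1}+f_j-Tz_j$.
\end{list}

Put $c_j=\sum_{i\le j}2^{j-i}f_i$ and $y_j=\sum_{i\le j}2^{j-i}z_i$. By induction $r_j=c_j-Ty_j$, and step (3) ensures that
\begin{equation}\label{eq:lift}
\norm{T^{-1}c_j-y_j}=\norm{T^{-1}r_j}<1 .
\end{equation}
In particular, all $r_j$ and $z_j$ are short.

If $c$ is a vector of $t'$-bit integers, we can feed its signed binary digits followed by $t$ zero vectors. This gives $T^{-1}c$ to within $2^{-t}$ in $t+t'$ steps. Recall also that a rational number with denominator at most $2^\ell$ is recovered from an approximation with error below $2^{-2\ell-1}$, by continued fractions, in softly linear time and space \cite{GG13}.

\begin{thm}\label{thm:space}
Suppose $\norm{A^{-1}}\le n^{O(1)}$. There is a Las Vegas algorithm that writes a positive integer $\delta$ and the integer vector $\delta A^{-1}b$, in binary, to an addressable write-only output. It uses an expected $\so(nm)$ products and $\so(n^2m+ns^2)$ other bit operations, and $\so(n+s^2)$ bits of working space. It needs only classical matrix multiplication.
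\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:proj} and Lemma~\ref{lem:inverse}. It remains to finish with $\so(n)$ lifting steps and $\so(n)$ further space.

\emph{The denominator.} The least common denominator $\delta$ of $x=A^{-1}b$ divides $\det A$, so $\delta\le2^N$. For a random $w\in\{0,1\}^n$ we find $w^Tx$ exactly from $O(N)$ steps, keeping only the scalars $w^Tz_j$. Let $p$ be a prime factor of $\delta$. The vector $\delta x$ is non-zero modulo $p$, so with probability at least $1/2$ the denominator of $w^Tx$ contains the full power of $p$ in $\delta$. There are at most $N$ such primes. The least common multiple over $O(\log n)$ trials is thus $\delta$ with high probability.

\emph{Certification.} Let $t$ be the length of the candidate $\delta$. Run the scheme with $f_j$ equal to $b$ times the $j$th most significant bit of $\delta$, so that $c_t=\delta b$. If $\delta x$ is integral, \eqref{eq:lift} forces $r_t=0$. Conversely, $r_t=0$ proves $Ay_t=\delta b$, whatever the earlier random choices were. In that case we repeat this deterministic run and write out $y_t$.

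\emph{Output.} We convert the digits on the fly, in the manner of \cite{EL87}. Let $K\ge1$ be a short integer bounding all $\norm{z_j}$, and consider one coordinate. The intervals $2^{t-j}[y_j-K,\,y_j+K]$ are nested and contain $y_t$. We store $y_j$ explicitly while $|y_j|\le K$. After that its sign is fixed, say positive. The common binary prefix $\pi$ of $y_j-K$ and $y_j+K$, padded with leading zeros, is a prefix of $y_t$, and we write its new bits. If $h$ bits follow the prefix, then $y_j=2^h\pi+2^{h-1}+e$ with $|e|\le K$. So the pair $(h,e)$, of $O(\log n)$ bits, is all that we need to keep. Updating it costs $\so(1)$ per step and per bit written. After step $t$ we write the remaining bits.
\end{proof}

\section{A sparse solver for any condition number}
\label{sec:fast}

We now drop the assumption on $\norm{A^{-1}}$. The matrix $B$ still has a fast rounding solver. By lifting with $B$, for $y\in\{0,1\}^k$ and $t\ge1$,
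\begin{equation}\label{eq:oracle}
\parbox{0.82\textwidth}{we can compute $Sy=S^Ty$ to within $2^{-t}$ with $\so(tm)$ products and $\so(tnm)$ other bit operations.}
\end{equation}
Finding $S$ exactly, column by column, would need total precision about $kN$. We show that total precision $\so(N)$ is enough to obtain an exact description of $S$.

\subsection{Rational matrices modulo 1}

For a rational matrix $\Gamma$ with $k$ rows, let $\G(\Gamma)$ be the subgroup of $(\QQ/\ZZ)^k$ generated by its columns. Write $\G(\Gamma)\cong\bigoplus_i\ZZ/q_i$ with $q_{i+1}\mid q_i$, padding the sequence with ones. We call $q_1,q_2,\dots$ the \emph{invariants} of $\Gamma$. They are the denominators in the Smith--McMillan form, so $\Gamma$ and $\Gamma^T$ have the same invariants. We use the standard fact that the $i$th invariant of a subgroup or quotient of a finite abelian group divides the $i$th invariant of the group.

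If $y\in\ZZ^k$ and $Cy\in B\ZZ^{n-k}$, then $Sy$ is integral. Therefore
\begin{equation}\label{eq:order}
|\G(S)|\le\det B\le2^N .
\end{equation}

\begin{lem}\label{lem:rand}
Let $\Gamma\in\QQ^{k\times k}$ have $|\G(\Gamma)|\le2^N$, and let $w\le k$. Let $X,Y\in\{0,1\}^{k\times c}$ be uniformly random, where $c=4w+\lceil8\ln(n^2N)\rceil$. With probability at least $1-2/n^2$, the first $w$ invariants of $X^T\Gamma Y$ are those of $\Gamma$.
\end{lem}

\begin{proof}
Let $G'=\bigoplus_{i\le w}\ZZ/q_i$, viewed as a quotient of $\G(\Gamma)$, and let $p$ be a prime factor of $q_1$. The map $\ZZ^k\to G'/pG'$ induced by $\Gamma$ is onto a vector space over $\FF_p$ of dimension at most $w$. The image of a random vector in $\{0,1\}^k$ lies in a given proper subspace with probability at most $1/2$. By Hoeffding's inequality, the images of the $c$ columns of $Y$ fail to span with probability at most $e^{-c/8}\le1/(n^2N)$.

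There are at most $N$ such primes. If the images span for all of them, then $\G(\Gamma Y)$ maps onto $G'$. It is also a subgroup of $\G(\Gamma)$, so its first $w$ invariants are $q_1,\dots,q_w$. Now apply the same argument to $(\Gamma Y)^T$ and $X$.
\end{proof}

The next lemma is a form of the elimination step behind the outer product formula of \cite{Sto15}.

\begin{lem}\label{lem:reduce}
Let $\Gamma\in\QQ^{k\times k}$ have invariants $q_1,q_2,\dots$. Suppose that the integer matrices $X'=[x_1|\cdots|x_w]$ and $Y'=[y_1|\cdots|y_w]$ satisfy
\[
X'^T\Gamma Y'\equiv\diag(1/q_1,\dots,1/q_w)\pmod1 .
\]
Then $u_i=q_i\Gamma y_i$ and $v_i=q_i\Gamma^Tx_i$ are integral, and $\Gamma'=\Gamma-\sum_{i\le w}u_iv_i^T/q_i$ has invariants $q_{w+1},q_{w+2},\dots$.
\end{lem}

\begin{proof}
Let $G=\G(\Gamma)$ and $G_0=\G(\Gamma Y')$, and define $\pi:G\to(\QQ/\ZZ)^w$ by $\pi(g)=X'^Tg$. Then $\pi(G_0)=\bigoplus_{i\le w}q_i^{-1}\ZZ/\ZZ$. Since $G_0$ is a subgroup of $G$ with $w$ generators, its order is at most $q_1\cdots q_w$. So $\pi$ is injective on $G_0$. Hence $\Gamma y_i$ has order $q_i$, and $u_i$ is integral. By symmetry $v_i$ is integral.

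Row $i$ of $X'^T\Gamma$ is $v_i^T/q_i$. It follows that $\pi(G)=\pi(G_0)$ and $G=G_0\oplus\ker\pi$. For $z\in\ZZ^k$, the element
\[
\Gamma'z=\Gamma z-\sum_i(v_i^Tz)\,\Gamma y_i
\]
lies in $\ker\pi$ and differs from $\Gamma z$ by an element of $G_0$. Thus $\G(\Gamma')=\ker\pi$. The claim follows by cancelling $G_0\cong\bigoplus_{i\le w}\ZZ/q_i$ from $G$.
\end{proof}

Put $h=\lceil N/k\rceil$ and $Q=2^h$. Matrices of dimensions $\so(k)$ with $\so(h)$-bit entries can be multiplied with $\so(k^\omega h)=\so(nk^{\omega-1})$ bit operations. We next rewrite a sum of outer products in terms of such matrices.

\begin{lem}\label{lem:linear}
Let $r\le k$. Suppose we are given positive integers $q_1,\dots,q_r$ with $q_1\cdots q_r\le2^N$, and vectors $u_i,v_i\in\{0,\dots,q_i-1\}^k$. For some $\ell\le2k$ there are $U,V\in\ZZ^{k\times\ell}$, a symmetric $H\in\QQ^{\ell\times\ell}$ and a non-singular $D\in\ZZ^{\ell\times\ell}$ with the following properties.
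\begin{enumerate}
\item $\sum_iu_iv_i^T/q_i\equiv UHV^T\pmod1$, and $HD$ is integral. Moreover $\norm{H}<1$ and $\norm{U},\norm{V},\norm{D}\le Q$.
\item $U$, $V$, $D$ and $HD$ can be computed with $\so(nk^{\omega-1})$ bit operations.
\item If $Y\in\{0,1\}^{k\times c}$, where $c=\so(k)$ and $ct=\so(n)$, then $UHV^TY$ and $VHU^TY$ can be computed to within $2^{-t}$ at the same cost.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell_i=1+\lfloor\log_Qq_i\rfloor$, so that $\ell=\sum\ell_i\le r+N/h\le2k$. Let $g_i=(1,Q,\dots,Q^{\ell_i-1})^T$. Expanding in base $Q$, write $u_i=U_ig_i$ and $v_i=V_ig_i$. Let $H_i$ be the entrywise fractional part of $g_ig_i^T/q_i$. Then $u_iv_i^T/q_i\equiv U_iH_iV_i^T\pmod1$.

Let $D_i$ have the columns $Qe_j-e_{j+1}$ for $1\le j<\ell_i$, where the $e_j$ are unit vectors, followed by the vector of base $Q$ digits of $q_i$. Then $g_i^TD_i=(0,\dots,0,q_i)$. It follows that $D_i$ is non-singular and $H_iD_i$ is integral. Part 1 holds with $U=[U_1|\cdots|U_r]$, $V=[V_1|\cdots|V_r]$, $H=\diag(H_i)$ and $D=\diag(D_i)$.

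Each $H_i$ is a Hankel matrix. Its $2\ell_i-1$ defining entries, to $t'$ bits, are segments of the first $2\ell_ih+t'$ bits of $1/q_i$. We obtain $HD$ by taking $t'=O(h+\log n)$, multiplying and rounding. This proves part 2.

For part 3 take $t'=t+O(h+\log n)$, so that $ct'=\so(n)$. First compute $V^TY$. Next apply the approximation of $H$ to its $c$ columns by polynomial multiplication, at cost $\so(ckt')=\so(nk)$. Cut the resulting $O(t')$-bit entries into pieces of $h$ bits. This gives a matrix with $O(ct'/h)=\so(k)$ columns, which we multiply by $U$ before recombining the pieces. The other product is computed in the same way.
\end{proof}

\subsection{An exact description of the dense block}

\begin{prop}\label{prop:desc}
Given $J$, with $\so(nm)$ products and $\so(n^2m+nk^{\omega-1})$ other bit operations, we can compute integer matrices $Z,F,D,V$ such that, with high probability,
\[
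S=Z+FD^{-1}V^T .
\]
Their dimensions are at most $2k$, and their entries have $O(h+\log n)$ bits.
\end{prop}

\begin{proof}
Let $q_1,q_2,\dots$ be the invariants of $S$. We maintain triples $(q_i,u_i,v_i)$ for $i\le r$, together with the matrices of Lemma~\ref{lem:linear}, such that
\[
\Gamma=S-UHV^T\quad\text{has invariants}\quad q_{r+1},q_{r+2},\dots .
\]
The matrix $\Gamma$ is not stored. Initially $r=0$. By \eqref{eq:order}, the entries of $\Gamma$ have the common denominator $q_{r+1}\le2^{N/(r+1)}$. While $r<k$, put $w=\min(r+1,k-r)$ and $t=2\lceil N/(r+1)\rceil+3$, and perform the following stage.

\begin{list}{}{\itemsep=2pt\parsep=0pt}
\item[(1)] Choose $X,Y\in\{0,1\}^{k\times c}$ as in Lemma~\ref{lem:rand}. Note that $c=\so(k)$ and $ct=\so(n)$.
\item[(2)] Approximate $\Gamma Y$ and $\Gamma^TX$ to within $2^{1-t}$, using \eqref{eq:oracle} and Lemma~\ref{lem:linear}. Recover them exactly by continued fractions, and reduce them modulo 1.
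\item[(3)] Compute $X^T\Gamma Y$ modulo 1, and its least common denominator $\delta$. Compute $P$ and $P'$, invertible modulo $\delta$, such that $P^T(\delta X^T\Gamma Y)P'$ is in Smith form over $\ZZ/\delta$, with diagonal entries that are divisors of $\delta$.
\item[(4)] By Lemma~\ref{lem:rand}, except with probability $2/n^2$, the first $w$ diagonal entries are $\delta/q_{r+1},\dots,\delta/q_{r+w}$. The first $w$ columns of $XP$ and $YP'$ then satisfy the hypothesis of Lemma~\ref{lem:reduce}. Compute the $w$ new pairs $u_i,v_i$, modulo $q_i$, from $(\Gamma Y)P'$ and $(\Gamma^TX)P$. Set $r:=r+w$.
\end{list}

Reducing $u_i$ and $v_i$ modulo $q_i$ changes $u_iv_i^T/q_i$ only by an integer matrix. So Lemmas~\ref{lem:reduce} and~\ref{lem:linear} show that the stage preserves the property of $\Gamma$.

Since $ct=\so(n)$, the uses of \eqref{eq:oracle} in a stage cost $\so(nm)$ products and $\so(n^2m)$ other operations. The continued fractions cost $\so(kct)=\so(nk)$. The Smith form of a $c\times c$ matrix over $\ZZ/\delta$, with transformations, costs $\so(c^\omega\log(2\delta))$ bit operations \cite[Chapter 7]{Sto00}. The matrix multiplications in steps (3) and (4) cost $\so(\lceil k/c\rceil c^\omega t)$. Both of these are $\so(nk^{\omega-1})$. There are $O(\log n)$ stages.

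When $r=k$, all invariants of $\Gamma$ equal 1, so $Z=\Gamma$ is an integer matrix. Its entries have $O(h+\log n)$ bits. We compute it by rounding, using \eqref{eq:oracle} and Lemma~\ref{lem:linear} with $Y$ the identity matrix and $t=3$. Finally we put $F=U(HD)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $A\in\ZZ^{n\times n}$ be non-singular and $b\in\ZZ^n$, both with short entries. Let $\alpha\ge\norm{A}_2$ be a short integer, let $1\le m\le n$, and put $s=1+\nu(\alpha/m)$. There is a Las Vegas algorithm that computes $A^{-1}b$ with an expected $\so(nm)$ products and $\so(n^2m+ns^{\omega-1})$ other bit operations.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:proj} and Proposition~\ref{prop:desc}, and then follow \eqref{eq:block}. The vector $\beta=a_J-C^TB^{-1}a_I$ has denominators dividing $\det B$. We compute it exactly from $O(N)$ lifting steps with $B$. Then $x_J=S^{-1}\beta$ is the first part of the solution of
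\[
\begin{pmatrix}Z&F\\V^T&-D\end{pmatrix}\begin{pmatrix}x_J\\y\end{pmatrix}=\begin{pmatrix}\beta\\0\end{pmatrix}.
\]
This matrix has determinant $\pm\det D\det S\ne0$. Its order is at most $3k$, and its entries have $O(h+\log n)$ bits. After clearing denominators, the entries of the right-hand side have $O(N)=O(kh)$ bits. High-order lifting \cite{Sto05} solves an integer system of these dimensions and lengths with an expected $\so(k^\omega h)=\so(ns^{\omega-1})$ bit operations.

Let $\delta\le2^N$ be the least common denominator of $x_J$. Then $B(\delta x_I)=\delta a_I-C(\delta x_J)$ has an integer right-hand side with $O(N)$-bit entries. A further $O(N)$ lifting steps and continued fractions give $x_I$. Finally we clear denominators and check $Ax=b$, with $\so(n)$ products and $\so(n^2)$ other operations. If the check fails, we start again.
\end{proof}

\begin{cor}\label{cor:main}
Let $A$ be non-singular and sparse, and suppose that \eqref{eq:lin} holds.
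\begin{enumerate}
\item $A^{-1}b$ can be computed with an expected $\so(n^{3-2/\omega})$ bit operations.
\item Suppose also that $\norm{A^{-1}}\le n^{O(1)}$, and let $n\le\Sigma\le n^{4/3}$. Then $A^{-1}b$ can be written out, as in Theorem~\ref{thm:space}, with $\so(\Sigma)$ bits of working space and an expected $\so(n^3/\sqrt\Sigma)$ bit operations, using classical matrix multiplication.
\end{enumerate}
\end{cor}

\begin{proof}
For $m\le\sqrt n$ we have $s=\so(n/m)$. Take $m=\lfloor n^{1-2/\omega}\rfloor$ in Theorem~\ref{thm:main}, and $m=\lfloor n/\sqrt\Sigma\rfloor$ in Theorem~\ref{thm:space}.
\end{proof}

\section{Random sparse matrices}
\label{sec:random}

In this section $\alpha$ is the largest absolute row or column sum of $A$. We use McDiarmid's inequality: if a function of $n$ independent variables changes by at most $\Delta$ when one variable changes, then it deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/(n\Delta^2))$.

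\subsection{Independent entries}

Let $\xi$ be a symmetrically distributed integer random variable with $|\xi|\le M$ and $\EE\xi^2\ge M^2/4$, where $1\le M\le n^{O(1)}$. Examples are a random sign and a uniform integer in $[-M,M]$. Let each entry of $A$, independently, be a copy of $\xi$ with probability $d/n$ and zero otherwise. Such a matrix is likely to have a zero row unless $d=\Omega(\log n)$.

\begin{thm}\label{thm:iid}
There is an absolute constant $C$ such that the following holds. If $C\log n\le d\le(\log n)^{O(1)}$, then with high probability $A$ is sparse and non-singular, $\norm{A^{-1}}\le n^{O(1)}$, and \eqref{eq:lin} holds. Both parts of Corollary~\ref{cor:main} then apply, for every short $b$.
\end{thm}

Put $\zeta=\xi/M$ and $X=A/(M\sqrt d)$. We first give a lower bound for quadratic forms in a column of $X$.

\begin{lem}\label{lem:quad}
Let $x$ be a column of $X$, and let $256d/n\le\eta\le1$. Let $P$ be a fixed matrix with $0\preceq P\preceq I/\eta$ and
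\begin{equation}\label{eq:spread}
\sum_i\min(P_{ii},256)\ge n/4 .
\end{equation}
Then $\Pr[x^TPx\le1/128]\le2\exp(-d/2^{16})$.
\end{lem}

\begin{proof}
Let $g$ be a centred Gaussian vector with covariance $P/256$, and put $\Phi(g)=\sum_i\EE_\zeta(1-\cos g_i\zeta)$. Since $\zeta$ is symmetric and $d/n\le1/2$,
\begin{align*}
\EE_x\exp(-d\,x^TPx/512)&=\EE_g\EE_x\exp(\mathrm{i}\sqrt d\,g^Tx)\\
&=\EE_g\prod_i\Bigl(1-\frac dn\EE_\zeta(1-\cos g_i\zeta)\Bigr)\le\EE_g\exp(-d\,\Phi(g)/n).
\end{align*}
Using $1-e^{-y}\ge y/2$ on $[0,1]$, we get
\[
\EE\Phi=\sum_i\EE_\zeta\bigl(1-e^{-\zeta^2P_{ii}/512}\bigr)\ge\frac{\EE\zeta^2}{1024}\sum_i\min(P_{ii},256)\ge\frac n{2^{14}} .
\]
The function $\Phi$ is $\sqrt n$-Lipschitz in $g$. As a function of the underlying standard Gaussian vector, it is therefore $\sqrt{n/(256\eta)}$-Lipschitz. Gaussian concentration gives
\[
\Pr[\Phi\le n/2^{15}]\le\exp(-n\eta/2^{23})\le\exp(-d/2^{15}).
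\]
Hence $\EE_x\exp(-d\,x^TPx/512)\le2\exp(-d/2^{15})$. The lemma follows by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
By Chernoff's inequality, with high probability every row and column has at most $2d$ non-zero entries. Then $A$ is sparse and $\alpha\le2dM$.

For centred sub-Gaussian values of unit variance and $d\ge C\log n$, Basak and Rudelson \cite[Corollary 1.8]{BR17} prove that
\[
\Pr\bigl[\sigma_{\min}\le c_1\varepsilon\,e^{-c_2\log(n/d)/\log d}\sqrt d/n\bigr]\le\varepsilon+e^{-c_3d}.
\]
The constants depend only on the sub-Gaussian norm. This norm is bounded here, since $|\xi|$ is at most twice its standard deviation. Taking $\varepsilon=1/n$ gives non-singularity and the bound on $\norm{A^{-1}}$.

To prove \eqref{eq:lin} we descend through the scales, as is done for local spectral laws \cite{ESY09}. Let $\eta$ range over the powers of two in $[(\ln n)/\sqrt n,\,1]$, with $n$ large. Put
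\[
L=\eta(XX^T+\eta^2I)^{-1},\qquad R=\eta(X^TX+\eta^2I)^{-1},\qquad\mu=\tfrac1n\tr L=\tfrac1n\tr R .
\]
Let $x_j$ be column $j$ of $X$, and define $L^{(j)}$ like $L$ but with that column removed. Then $L^{(j)}$ is independent of $x_j$, and $L\preceq L^{(j)}\preceq I/\eta$. By interlacing, $\tr L^{(j)}\le\tr L+1/\eta$. The Schur complement formula gives
\begin{equation}\label{eq:cavity}
R_{jj}=\frac1{\eta+x_j^TL^{(j)}x_j}.
\end{equation}
Since $\EE x_jx_j^T\preceq I/n$, Jensen's inequality yields
\[
\EE\mu\ge\frac1{\eta+\EE\mu+1/(n\eta)}\ge\frac1{2+\EE\mu},
\]
so $\EE\mu>0.4$. Replacing one column changes $\mu$ by at most $1/(n\eta)$. By McDiarmid's inequality, $\mu\ge1/4$ except with probability $\exp(-\Omega(\log^2n))$.

Take a union bound over the $O(\log n)$ scales and over all columns and rows. If $C$ is large, Lemma~\ref{lem:quad} shows that with high probability the following hold at every scale:
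\begin{itemize}
\item $\mu\ge1/4$;
\item for each $j$, if $L^{(j)}$ satisfies \eqref{eq:spread}, then $x_j^TL^{(j)}x_j>1/128$;
\item the same implication holds with $X^T$ in place of $X$.
\end{itemize}
We claim that all diagonal entries of $L$ and $R$ are then at most 128, at every scale. This is clear for $\eta=1$. Suppose that it holds at scale $2\eta$. Since $L(\eta)\preceq2L(2\eta)$, we have $L_{ii}\le256$ at scale $\eta$. Therefore
\[
\sum_i\min(L^{(j)}_{ii},256)\ge\tr L\ge n/4
\]
for all $j$, and \eqref{eq:cavity} gives $R_{jj}\le128$. The same argument for $X^T$ bounds the diagonal of $L$, and the claim follows.

Thus $\nu(M\sqrt d\,\eta)=n\eta\mu\le128n\eta$ at each scale. As $\nu$ is increasing and at most $n$, we obtain
\[
\nu(\alpha/m)\le\nu(2dM/m)=O\bigl(n\sqrt d/m+\sqrt n\log n\bigr).
\]
This is $\so(n/m)$ for $m\le\sqrt n$.
\end{proof}

\subsection{Symmetric matrices with a random diagonal}

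For symmetric matrices, the sparsity pattern and all off-diagonal values can be arbitrary. A diagonal perturbation of relative size $1/(\log n)^{O(1)}$ is enough, provided that it takes sufficiently many values. The proof is a discrete form of Wegner's argument \cite{Weg81}.

\begin{thm}\label{thm:sym}
Let $M$ be an integer with $\sqrt n\le M\le n^{O(1)}$. Let $A_0$ be a sparse symmetric integer matrix whose absolute row sums are $\so(M)$. Let $A=A_0+\diag(t_1,\dots,t_n)$, where the $t_j$ are independent uniform integers in $[-M,M]$. Then \eqref{eq:lin} holds with high probability. In that event, if $A$ is non-singular, part 1 of Corollary~\ref{cor:main} applies.
\end{thm}

\begin{proof}
For symmetric $A$ we have $\nu(\eta)=\eta\operatorname{Im}\tr(A-\mathrm{i}\eta I)^{-1}$. By the Schur complement formula, the $j$th diagonal entry of this inverse is $1/(t_j-u-\mathrm{i}v)$, where the real numbers $u$ and $v\ge\eta$ do not depend on $t_j$. Its imaginary part is $v/((t_j-u)^2+v^2)$. The sum of this unimodal function over all integers $t_j$ is at most its integral plus its maximum, that is, $\pi+1/v$. Hence
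\[
\EE\nu(\eta)\le\frac{n(\pi\eta+1)}{2M+1}.
\]
Changing one $t_j$ is a perturbation of rank one, and the function $\lambda\mapsto\eta^2/(\lambda^2+\eta^2)$ has total variation 2. By interlacing, $\nu(\eta)$ changes by at most 2. So $\nu(\eta)\le\EE\nu(\eta)+\sqrt n\ln n$, except with probability $\exp(-\Omega(\log^2n))$. Apply this with $\eta=\bar\alpha/m$ for each $m\le\sqrt n$, where $\bar\alpha=\so(M)$ is a deterministic upper bound on $\alpha$.
\end{proof}

\section{The cost of a $p$-adic lifting step}
\label{sec:lower}

We now show that Lemma~\ref{lem:inverse} has no counterpart modulo $p$. A \emph{black-box inverse} of size $\Sigma$ with $T$ products has two parts. The first is an arbitrary pre-computation that maps $A\in\FF_p^{n\times n}$ to a string of $\Sigma$ bits. The second is a deterministic procedure that receives this string and a vector $c\in\FF_p^n$, makes at most $T$ adaptive queries $w\mapsto Aw$ or $w\mapsto A^Tw$ over $\FF_p$, and returns a vector. It \emph{works for $A$} if it returns $A^{-1}c$ for every $c$.

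For large enough word-sized $p$, the block-Hankel construction of \cite{EGGSV06,EGGSV07} achieves $T=O(m)$ and $\Sigma=\so(n^2/m)$. The next theorem shows that this is optimal up to logarithmic factors. It is a linear analogue of Yao's bound for inverting permutations \cite{Yao90}.

\begin{thm}\label{thm:lower}
Let $p$ be a prime. If a black-box inverse works for at least half of the non-singular matrices in $\FF_p^{n\times n}$, then
\[
\Sigma+3\ge\frac n2\Bigl\lfloor\frac n{4(T+1)}\Bigr\rfloor\log_2p .
\]
In particular, $\Sigma+nT=\Omega(n^{3/2})$.
\end{thm}

\begin{proof}
Let $r=\lfloor n/(4(T+1))\rfloor$; we may assume $r\ge1$. Choose $A$ uniformly among all matrices. It is non-singular with probability at least $1/4$. So there is a fixed string with which the procedure is correct on every $c$ with probability at least $2^{-\Sigma-3}$ over $A$.

Using this string, perform $r$ rounds. In each round, choose $c$ uniformly, run the procedure to obtain $y$, and query $Ay$. At most $n/4$ queries are made in all. At any time, let $W$ and $U$ be the spans of the vectors submitted so far to $A$ and to $A^T$. If the round succeeds, then $c\in AW$ at its end.

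At the start of the round, $c\in AW$ has probability at most $p^{-3n/4}$. Later, $c$ can enter $AW$ only at a query $Aw$ with $w\notin W$, and only if $Aw\in AW+\FF_pc$. Given all previous answers, $Aw$ is uniform on an affine space of dimension $n-\dim U$. So this event has conditional probability at most
\[
p^{\dim W+1+\dim U-n}\le p^{-3n/4}.
\]
Each round thus succeeds, given the past, with probability at most $(T+2)p^{-3n/4}\le p^{-n/2}$. It follows that $2^{-\Sigma-3}\le p^{-rn/2}$.
\end{proof}

The theorem concerns a single lifting step and methods that see $A$ only through products modulo $p$. It does not exclude methods that inspect the entries of a sparse matrix, or that treat many steps together.

\section*{Concluding remarks}

The exponent $2.5$ of \cite{EGGSV06} comes from a trade-off between products and stored data which is optimal for black-box steps modulo $p$. Over the reals, the dense part of the inverse need only account for the small singular values. Under \eqref{eq:lin} this gives the exponent $7/3$ with classical matrix multiplication, and any exponent above $19/9$ with fast multiplication. More generally, if $\nu(\alpha/m)=\so(n/m^\gamma)$ for a fixed $0<\gamma\le1$ and all $m\le n$, then Theorem~\ref{thm:main} gives the exponent $2+(\omega-2)/(1+\gamma(\omega-1))$, which is less than $\omega$.

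The method gives no polynomial gain over $n^\omega$ when a constant fraction of the singular values lie below $\alpha/n$. Whether the exponent $3-2/\omega$ can be reached for all sparse matrices remains open. We have also not proved \eqref{eq:lin} for non-symmetric random matrices with a bounded number of entries per row, such as those timed in \cite{EGGSV06}, and we have not implemented the algorithms.

\end{document}
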